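\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bP}{\mathbf P}
\newcommand{\bB}{\mathbf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Entanglement Cost of Closing the Gap\\
between Separable and Collective State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $N$ parties holds one copy of an unknown state. We ask how much
entanglement they must share, as $N\to\infty$, to bring their mean squared error
within $\eps/N$ of the collective (Holevo) bound. At a state with distinct nonzero
eigenvalues, and under a regularity condition that holds for full tomography, the
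answer is $(\kappa/2)\log_2(1/\eps)+O(\log\log(1/\eps))$, where $\kappa$ is an
explicit integer determined by the model. That many GHZ states suffice for local
operations and classical communication. That much relative entropy of entanglement
is necessary for any shared state and any separable measurement. Without regularity
our lower bound is weaker by a factor of two. The integer $\kappa$ can vanish
although there is a gap, which then closes doubly exponentially fast. For a
$D$-level state drawn from the Bures prior, $E$ GHZ states leave an optimal
mean-fidelity gap of $4^{-E/(D-1)}/N$ for large $N$, up to a factor polynomial
in $E$.
\end{abstract}

\maketitle

Identical copies of a quantum state are not entangled, yet it can take an entangled
measurement to learn the most from them. Bagan, Ballester, Gill, Mu\~noz-Tapia and
Romero-Isart~\cite{source} established this for the mean fidelity $F$ of qubit
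estimation. Building on Refs.~\cite{GM,HM}, they showed that the best separable
measurement on $N$ copies has $1-F\simeq9/(4N)$, and that local operations and
classical communication (LOCC) reach this value. The collective optimum is
$(3+2\bar r)/(4N)$, where $\bar r$ is the mean length of the Bloch
vector~\cite{coll}. For a general model the collective optimum is the Holevo
bound~\cite{Holevo}. It is approached by measuring all the copies
jointly~\cite{LAN} or by coupling them to common bosonic modes~\cite{GJK}. The
ground between the two extremes has been explored mainly by limiting the number of
copies measured together, both for the coefficient of $1/N$~\cite{blocks} and for
the dependence on the dimension~\cite{batches}. Block size, however, does not tell
us how much entanglement the gap is worth. The usual way to price a nonlocal
measurement is to ask how much shared entanglement lets separated parties perform
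it~\cite{cost}.

This letter determines that price to leading order in the remaining gap. (I) We
prove a lower bound for every shared state and every separable measurement. It comes
from an uncertainty relation between the parameters and the sample fluctuations of
certain observables that commute with the state. (II) We give an LOCC protocol,
assisted by GHZ states, that matches the bound for all regular models at states with
distinct nonzero eigenvalues. The leading cost is governed neither by the number of
parameters nor by the size of the gap. It is due entirely to the ``classical''
components of the optimal estimator. We know of no earlier determination of this
cost, even for the qubit of Ref.~\cite{source}.

We first fix the rules. Party $k$ holds a copy of a state on $\mathbb C^D$ and a
finite-dimensional ancilla. The ancillas are in a joint state $\tau$, which may
depend on $N$ but not on the unknown state. A measurement is \emph{separable} if its
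elements are sums, or integrals, of products of $N$ positive operators, each acting
on the copy and ancilla of one party. This includes all LOCC protocols. We quantify
the resource by its relative entropy of entanglement~\cite{VPRK},
\begin{equation}
E(\tau)=\min_{\sigma\ \text{fully separable}}\tr\tau(\log_2\tau-\log_2\sigma).
\end{equation}
A GHZ state is $(|0\rangle^{\otimes N}+|1\rangle^{\otimes N})/\sqrt2$. Taking for
$\sigma$ the dephased state shows that $n$ of them have $E(\tau)\le n$.

By a \emph{model} we mean a family $\rho_\theta$, $\theta\in\mathbb R^p$,
differentiable at $\theta=0$, with two properties. The state
$\rho=\rho_0=\sum_a\lambda_a|a\rangle\langle a|$ has distinct positive eigenvalues,
and the derivative $\dot\rho_h$ along $h\in\mathbb R^p$ vanishes only for $h=0$. We
put $\theta=h/\sqrt N$ and give a sequence of protocols with outputs $\hat h$ the
risk
\begin{equation}
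\cR=\sup_{R>0}\ \limsup_{N\to\infty}\ \sup_{|h|\le R}\EE_h|\hat h-h|^2 .
\end{equation}
Any positive definite quadratic loss takes this form after a linear change of
parameters.

To write the Holevo bound, consider Hermitian $X_1,\dots,X_p$ with $\tr\rho X_j=0$
and $\tr\dot\rho_hX_j=h_j$. Set $Z_{jl}=\tr\rho X_jX_l=\Sigma_{jl}+i\Omega_{jl}$.
Then
\begin{equation}\label{holevo}
C_H=\min_X\,(\tr\Sigma+\tr|\Omega|)=\min_X\max_G\,\tr GZ ,
\end{equation}
where $G$ runs over the positive semidefinite matrices with real part $\openone$. For
each $G$, the quantity $\tr GZ$ is a quadratic form in $X$ and
\begin{equation}\label{coercive}
\tr GZ\ge\lambda_{\min}\sum_j\tr X_j^2 .
\end{equation}
Hence the minimizer is unique, and by the minimax theorem it belongs to a saddle
point $(X,G)$. From now on $X$ is this minimizer, and $X_c=\sum_jc_jX_j$.

The \emph{classical directions} form the space $\cC=\{c\in\mathbb R^p:[X_c,\rho]=0\}$,
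which lies in $\cK=\ker\Omega$. For $c\in\cC$ we have
$X_c=\sum_ax_c(a)|a\rangle\langle a|$. A subspace $A\subset\cC$ \emph{separates} $a$
and $b$ if $x_c(a)\ne x_c(b)$ for some $c\in A$. Measuring the observables $X_c$,
$c\in A$, on a copy erases exactly the matrix entries $(a,b)$ that $A$ separates. Let
$T_A$ be the space of those $h$ for which $\dot\rho_h$ is erased completely. Our
invariant is
\begin{equation}\label{kappa}
\kappa=\min\{\dim\cC-\dim A:\ A\subset\cC,\ T_A=0\}.
\end{equation}
It counts the classical directions that must be left unmeasured on each copy if all
the parameters are to stay identifiable. The subspace $A=0$ always qualifies.

We call the model \emph{regular} if some saddle point has $\ker G\perp\cC$. This is
automatic if $\cC=0$. It holds if the symmetric logarithmic derivatives commute on
average, since one can then take $G=\openone$. It also holds for the model of all
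states, with any loss. There the constraints determine $X$, so $G$ may be chosen to be
the identity on $\cK$.

Let $E_{\rm GHZ}(\eps)$ be the least number of GHZ states with which LOCC protocols
reach $\cR\le C_H+\eps$. Let $E_{\rm sep}(\eps)$ be the infimum of $\sup_NE(\tau)$
over all sequences of shared states and separable measurements that do so.

\medskip\noindent\textbf{Theorem 1.} \emph{For every regular model there is a
constant $C$ such that, for all small $\eps>0$,
\begin{equation}\label{main}
\frac\kappa2\log_2\frac1\eps-C\ \le\ E_{\rm sep}(\eps)\ \le\ E_{\rm GHZ}(\eps)\ \le\
\frac\kappa2\log_2\frac1\eps+C\log_2\log_2\frac1\eps .
\end{equation}
For a model that is not regular the same holds with $\kappa/4$ in place of $\kappa/2$
on the left.}\medskip

Some examples show how $\kappa$ behaves. For the model of all states,
$\dim\cC=D-1$. Every $A\ne0$ erases some off-diagonal parameter, so $\kappa=D-1$. The
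same is true of the real density matrices, which for $D=2$ are the equatorial model
of Ref.~\cite{source} in a rotated basis. If the unknowns are the $D-1$ populations
and one real off-diagonal entry, then $\kappa=1$ for every $D$. If only the direction
of a Bloch vector of length $0<r<1$ is unknown, then $X=(\sigma_x,\sigma_y)$ and
$\kappa=0$. In this last model $C_H=2+2r$, while unassisted separable measurements
cannot do better than $4$~\cite{GM}. With $E$ GHZ states the difference falls below
$\exp(-2^{cE})$ for large $E$, with some $c>0$.

Our second result is about the figure of merit of Ref.~\cite{source}. Let $F$ be the
average of $f(\rho,\hat\rho)=(\tr|\sqrt\rho\sqrt{\hat\rho}|)^2$ over the outcomes and
over a prior $\pi$ on all $D$-level states. Write
$r_{ab}=|\lambda_a-\lambda_b|/(\lambda_a+\lambda_b)$. The Bures prior is unitarily
invariant, with eigenvalue density proportional to~\cite{Hall}
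\begin{equation}\label{bures}
\prod_a\lambda_a^{-1/2}\prod_{a<b}(\lambda_a+\lambda_b)\,r_{ab}^2 .
\end{equation}
Let $F^{\rm col}$, $F^{\rm sep}_E$ and $F^{\rm GHZ}_E$ be the suprema of $F$ over all
measurements, over separable measurements with $E(\tau)\le E$, and over LOCC protocols
with $E$ GHZ states.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $D\ge2$, and let $\pi$ be the Bures
prior or have a bounded density with respect to it. There are constants $c,C>0$,
depending on $D$ and $\pi$, such that for every integer $E\ge2$
\begin{equation}\label{bayes}
c\,4^{-E/(D-1)}\le\liminf_{N\to\infty}N(F^{\rm col}-F^{\rm sep}_E)
\le\limsup_{N\to\infty}N(F^{\rm col}-F^{\rm GHZ}_E)\le E^C\,4^{-E/(D-1)} .
\end{equation}}

A heuristic picture of the qubit may help before the proofs. To come within $\eps$ of
the collective bound, a measurement must reveal the total spin along the Bloch vector
to a fraction $\sqrt\eps$ of its standard deviation. It must also locate the
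transverse parameters to order one. Local measurements along axes tilted by an angle
$\vartheta$ resolve the former to $\vartheta$ and the latter to $1/\vartheta$. The area
they resolve is therefore of order one, whatever the tilt, while the area required is
$\sqrt\eps$. Each unit of entanglement can halve it, which suggests a cost of
$\frac12\log_2(1/\eps)$.

We now prove the lower bound (I), in a Bayesian form that will also serve for
Theorem~2. Fix a probability density $g$ on $\mathbb R^p$ that is constant and positive
on a ball $|h|\le2r_0$, with $\sqrt g$ smooth and compactly supported. Put
$g_R(h)=R^{-p}g(h/R)$. An overline denotes the average over $g_R$, and
$\overline\cR$ is the average of $\EE_h|\hat h-h|^2$. Let $0<\eps\le1$, and set
$\eta=\eps$ for a regular model and $\eta=\sqrt\eps$ otherwise. \emph{We claim that
if $R\ge C/\eps$, and if for arbitrarily large $N$ some separable protocol has
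$E(\tau)\le E$ and $\overline\cR\le C_H+\eps$, then}
\begin{equation}\label{claim}
E\ge\frac\kappa2\log_2\frac1\eta-C .
\end{equation}
The lower bounds of Theorem~1 follow at once. In the proof, constants $C$ depend only
on the model and on $g$, and $o(1)$ refers to $N\to\infty$ at fixed $R$ and $\eps$.

Projecting $\hat h$ onto a ball that contains the support of $g_R$ makes it bounded and
does not increase the loss. We may then replace $\rho_{h/\sqrt N}$ by
$\varrho_h=\rho+\dot\rho_h/\sqrt N$. Indeed, since $\rho>0$ these two states have
infidelity $o(1/N)$, so their $N$th tensor powers are $o(1)$ apart in trace norm. For a
single-copy operator $B$ we write $\bB=N^{-1/2}\sum_kB^{(k)}$.

The first task is to show that a nearly optimal measurement, separable or not, must
measure the classical components of $\bX$ sharply. By Naimark's theorem, regard the
$\hat h_j$ as commuting observables on the copies and an auxiliary system in a fixed
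state. Let $\av\cdot_h$ denote expectations when each copy is in $\varrho_h$. Put
$\Delta=\hat h-\bX$ and $q_h(B)=\sum_{jl}G_{lj}\av{B_jB_l}_h\ge0$. Because the
$\hat h_j$ commute, $\EE_h|\hat h-h|^2=q_h(\hat h-h)$, and so
\begin{equation}\label{expand}
\EE_h|\hat h-h|^2=q_h(\bX-h)+q_h(\Delta)
+2\,{\rm Re}\sum_{jl}G_{lj}\av{(\bX_j-h_j)\Delta_l}_h .
\end{equation}
The first term is $C_H+o(1)$. For the last, recall that $X$ minimizes $\tr GZ$ under
linear constraints. The Lagrange condition says that the Hermitian part of
$\sum_jG_{lj}\rho X_j$, which is traceless, equals $\dot\rho_{u_l}$ for some
$u_l\in\mathbb R^p$. The Hermitian part of $\sum_jG_{lj}\varrho_h(X_j-h_j/\sqrt N)$ is
therefore $\dot\rho_{u_l}+\varrho_hB_l$, with $\tr\varrho_hB_l=0$ and $\|B_l\|=o(1)$.
Thus the last term of Eq.~\eqref{expand} equals
\[
2\sum_l u_l\cdot\nabla_h\av{\Delta_l}_h+2\sum_l\av{\bB_l\Delta_l}_h .
\]
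The second sum is $o(1)$ by the Cauchy--Schwarz inequality. In the first,
$\av\Delta_h$ is the bias of $\hat h$. We integrate by parts, as in the van Trees
inequality~\cite{vanTrees}, and use $\int|\nabla g_R|^2/g_R=O(R^{-2})$. This gives
\begin{equation}\label{pythagoras}
\overline\cR=C_H+\overline{q_h(\Delta)}+O\big(\overline\cR^{1/2}/R\big)+o(1).
\end{equation}
Under the hypotheses of the claim, $\overline{q_h(\Delta)}\le C\eps$ for large $N$. We
deduce that the components of $\Delta$ along $\cC$ satisfy
\begin{equation}\label{sharp}
\overline{\av{|\Delta_\cC|^2}_h}\le C\eta .
\end{equation}
For a regular model this is immediate, since $G$ dominates a positive multiple of the
projector onto $\cC$.

Without regularity we argue as follows. The matrix $G-\openone$ has norm at most one
and maximizes $\tr[(G-\openone)i\Omega]$. It therefore equals the sign of $i\Omega$ on
$\cK^\perp$, and $G$ is block diagonal on $\cK\oplus\cK^\perp$. With indices running
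over an orthonormal basis of $\cK$, it follows that
\[
q_h(\Delta)\ge\sum_j\av{\Delta_j^2}_h-\sum_{jl}\big|\av{[\Delta_j,\Delta_l]}_h\big|,
\qquad
-[\Delta_j,\Delta_l]=[\Delta_j,\bX_l]+[\bX_j,\Delta_l]+[\bX_j,\bX_l].
\]
The last commutator has expectation $o(1)$. For the others, and now for all $p$
indices, take the partial expectation of $\Delta_j-\av{\Delta_j}_h$ over everything
except copy $k$, sum over $k$, and divide by $\sqrt N$. Call the resulting Hermitian
single-copy operator $V_j$. Then $\mathbf V_j$ is the orthogonal projection of
$\Delta_j$ onto the operators $\bB$ of mean zero, for the inner product
$\av{B^\dagger B'}_h$. As in Eq.~\eqref{coercive} we get
$q_h(\Delta)\ge q_h(\mathbf V)\ge\sum_j\tr V_j^2/C$. Hence
$|\av{[\Delta_j,\bX_l]}_h|=|\tr\varrho_h[V_j,X_l]|\le Cq_h(\Delta)^{1/2}$. Averaging
proves Eq.~\eqref{sharp} with $\eta=\sqrt\eps$.

Next we turn Eq.~\eqref{sharp} into a statement about a classical variable. We have
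$\varrho_h=\sum_a\sqrt{\varrho_h}|a\rangle\langle a|\sqrt{\varrho_h}$. So we may imagine
that a referee draws independent labels $a_1,\dots,a_N$ with probabilities
$\langle a|\varrho_h|a\rangle$ and hands party $k$ the normalized vector
$\sqrt{\varrho_h}|a_k\rangle$. Define $\xi\in\cC$ by
$c\cdot\xi=N^{-1/2}\sum_kx_c(a_k)$ for $c\in\cC$. Let $\Phi$ be the square root of the
joint state of the copies and the auxiliary system. In Hilbert--Schmidt norm,
\[
\big[\EE_h(c\cdot\hat h-c\cdot\xi)^2\big]^{1/2}
=\|(c\cdot\hat h)\Phi-\Phi\bX_c\|_2
\le\|(c\cdot\Delta)\Phi\|_2+\|[\bX_c,\Phi]\|_2 .
\]
The $N$ terms of $[\bX_c,\Phi]$ are mutually orthogonal, so its norm is
$\|[X_c,\sqrt{\varrho_h}]\|_2=o(1)$. Consequently, under the joint law $\mathbb P$ of
$h$, the labels and the outcome,
\begin{equation}\label{underP}
\EE_{\mathbb P}W\le C,\qquad\text{where}\quad
W=|\hat h-h|^2+\frac{|\hat h_\cC-\xi|^2}{2\eta}.
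\end{equation}

The main step is to show that $W$ is rarely this small without entanglement. Let
$\mathbb Q$ be the joint law obtained when $\tau$ is replaced by the separable state
$\sigma$ that attains $E(\tau)$. The resulting measurement on the copies is separable.
We refine it so that each outcome corresponds to a product of unit vectors
$v=v_1\otimes\dots\otimes v_N$. For any such $v$ define
\begin{gather}
p_k(a)=\frac{\lambda_a|\langle a|v_k\rangle|^2}{\langle v_k|\rho|v_k\rangle},\qquad
w_{ab}=\frac1N\sum_kp_k(a)p_k(b),\nonumber\\
S(c)=\sum_{a<b}w_{ab}\,[x_c(a)-x_c(b)]^2,\qquad
J(h)=\frac1N\sum_k
\left(\frac{\langle v_k|\dot\rho_h|v_k\rangle}{\langle v_k|\rho|v_k\rangle}\right)^2 .
\end{gather}
These are uniformly bounded quadratic forms on $\cC$ and on $\mathbb R^p$. As we shall
see, $S$ is the uncertainty that the outcome leaves about $\xi$, and $J$ is the
information it gives about $h$. \emph{For every $N$ and every product vector they obey
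the uncertainty relation}
\begin{equation}\label{UR}
\det(\eta+J)\le C\,\eta^{\kappa}\det(\openone+S/\eta).
\end{equation}

To prove it, we first note that every subspace $A\subset\cC$ satisfies
\begin{equation}\label{merge}
\dim\cC-\dim A+\dim T_A\ge\kappa .
\end{equation}
Indeed, if $0\ne h\in T_A$, pick a nonzero entry $(a,b)$ of $\dot\rho_h$ and impose the
condition $x_c(a)=x_c(b)$ on $A$. This lowers $\dim A$ by one and $\dim T_A$ by at least
one. Repeating until $T_A=0$ gives Eq.~\eqref{merge}.

Now let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $S$ and
$\beta_1\le\beta_2\le\cdots$ those of $J$. There are finitely many functionals
$c\mapsto x_c(a)-x_c(b)$. So there is a constant $C_0$ such that the sum of the squares
of any $n$ independent ones has its $n$th largest eigenvalue at least $1/C_0$. Fix
$1\le n\le\kappa$, and call a pair \emph{heavy} if $w_{ab}>C_0\alpha_n$. The functionals
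of the heavy pairs span at most $n-1$ dimensions, since otherwise the $n$th eigenvalue
of $S$ would exceed $\alpha_n$. Their common kernel $A$ separates no heavy pair, and
Eq.~\eqref{merge} gives $\dim T_A\ge\kappa-n+1$. For $h\in T_A$, all nonzero entries of
$\dot\rho_h$ lie on pairs $a\ne b$ that are not heavy. Since
\[
\frac{|\langle v_k|\dot\rho_h|v_k\rangle|}{\langle v_k|\rho|v_k\rangle}
\le\sum_{a,b}|\langle a|\dot\rho_h|b\rangle|
\sqrt{\frac{p_k(a)p_k(b)}{\lambda_a\lambda_b}},
\]
we get $J(h)\le C\alpha_n|h|^2$ on $T_A$. By the min-max principle,
$\beta_{\kappa-n+1}\le C\alpha_n$. Therefore
$\det(\eta+J)\le C\prod_{n\le\kappa}(\eta+\beta_n)\le C\prod_{n\le\kappa}(\eta+\alpha_n)$,
which implies Eq.~\eqref{UR}.

We apply this relation to the posterior law of $(h,\xi)$ under $\mathbb Q$. Given $v$ and
$h$, the labels are independent, with probabilities
$|\langle v_k|\sqrt{\varrho_h}|a\rangle|^2/\langle v_k|\varrho_h|v_k\rangle=p_k(a)+o(1)$.
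A Taylor expansion gives $|\EE\,e^{ic\cdot\xi}|=e^{-S(c)/2}+o(1)$ for each $c$, uniformly
in $v$ and $h$. Average this over a centered Gaussian $c$ of covariance $\openone/\eta$.
The result is
\begin{equation}\label{smallxi}
\EE_{\mathbb Q}\big[e^{-|\hat h_\cC-\xi|^2/2\eta}\,\big|\,\hat h,v,h\big]
\le\det(\openone+S/\eta)^{-1/2}+o(1).
\end{equation}
For $h$ we compare the likelihood $\mathcal L(h)=\prod_k\langle v_k|\varrho_h|v_k\rangle$
at symmetrically displaced points, a device borrowed from Ref.~\cite{CHLLS}. On the
support of $g_R$, and uniformly in $v$, $\ln\mathcal L(h)$ is an affine function minus
$J(h)/2+o(1)$. Hence $\mathcal L(h+u)+\mathcal L(h-u)\ge\mathcal L(h)$ for large $N$
whenever $J(u)\le1$. Let $h$ lie in the ball $\mathcal B=\{|h|\le r_0R\}$, and integrate
over the ellipsoid $J(u)+\eta|u|^2\le1$. The points $h\pm u$ stay in the region where
$g_R$ is constant, because $R\ge C/\eps$. It follows that the posterior density of $h$ is
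at most $C\det(\eta+J)^{1/2}$ on $\mathcal B$. The prior mass of $\mathcal B$ does not
depend on $R$, so Eqs.~\eqref{UR} and~\eqref{smallxi} give
\begin{equation}\label{underQ}
\EE_{\mathbb Q}[e^{-W}\,|\,\mathcal B]\le C\eta^{\kappa/2}+o(1).
\end{equation}

Finally, $h$ and the labels have the same law under $\mathbb P$ and $\mathbb Q$. Given
their values, the two laws of the outcome come from one measurement applied to $\tau$ or
to $\sigma$. By monotonicity, the relative entropy of $\mathbb P(\cdot|\mathcal B)$ with
respect to $\mathbb Q(\cdot|\mathcal B)$ is at most $E\ln2$. The variational formula for
the relative entropy, together with Eqs.~\eqref{underP} and~\eqref{underQ}, yields
\[
E\ln2\ge-\EE_{\mathbb P}[W|\mathcal B]-\ln\EE_{\mathbb Q}[e^{-W}|\mathcal B]
\ge\frac\kappa2\ln\frac1\eta-C .
\]
This proves the claim~\eqref{claim}.

We turn to the protocol (II), which does not need regularity. One party, the hub, uses
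the GHZ states to read the collective observables $\bX_j$ accurately, but only modulo a
period $L$. All the copies are then measured locally. This gives a coarse estimate, which
removes the ambiguity. Combining a modular reading with side information is a standard
idea in source coding~\cite{WZ}, and modular sums have been measured with shared
entanglement in Refs.~\cite{AAV,PSC}.

Let $A$ attain the minimum in Eq.~\eqref{kappa}. Choose orthonormal coordinates on
$\mathbb R^p$ of four types:
\begin{itemize}
\item[(a)] pairs $j,j'$ that span $\cK^\perp$ and bring $\Omega$ to block form, with
$\Omega_{jj'}=-\Omega_{j'j}=\omega_j=\omega_{j'}>0$;
\item[(b)] $\kappa$ coordinates that span $\cC\ominus A$;
\item[(c)] coordinates that span $\cK\ominus\cC$;
\item[(d)] coordinates that span $A$.
\end{itemize}

The local measurement is as follows. Since $T_A=0$, there are observables $X'_j$ that
commute with all $X_c$, $c\in A$, and satisfy $\tr\rho X'_j=0$ and
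$\tr\dot\rho_hX'_j=h_j$. Each party has a fair $p$-sided die. On the copy and the die, put
$Y_j=X_j$ for type (d) and $Y_j=pX'_j\otimes|j\rangle\langle j|$ for the other types.
These observables commute, and each party measures all of them. The hub thereby learns
$\bY$.

For type (c) we also need observables $P_j$ with
\begin{equation}\label{conj}
\tr\rho P_j=\tr\dot\rho_hP_j=0,\qquad\tr\rho[P_j,X_l]=i\delta_{jl}
\quad\text{for $j,l$ of type (c)}.
\end{equation}
They exist provided that $\rho$, the $p$ derivatives of the model and the operators
$i[X_l,\rho]$ are linearly independent. Suppose that
$i[X_c,\rho]=\dot\rho_h+\gamma\rho$ with $c\in\cK\ominus\cC$. Taking the trace gives
$\gamma=0$. Taking the trace against each $X_j$ gives $h=0$, because $\Omega c=0$. Then
$c\in\cC$, so $c=0$, as required.

We describe the modular reading first in an ideal Gaussian system. For local observables
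$B_1,\dots,B_n$ of mean zero at $\rho$, a second-order expansion shows that
\begin{equation}\label{CLT}
\av{e^{i\bB_1}\cdots e^{i\bB_n}}
=\Big[\tr\rho_{h/\sqrt N}\,e^{iB_1/\sqrt N}\cdots e^{iB_n/\sqrt N}\Big]^N
\end{equation}
converges as $N\to\infty$; the die is understood to be included in the state. The limit is
the same expectation for canonical variables $\bB$ in a Gaussian state, with means
$\tr\dot\rho_hB$, covariances ${\rm Re}\tr\rho BB'$ and scalar commutators
$\tr\rho[B,B']$. This is the quantum central limit theorem~\cite{Petz}. In the limit $\bX$
and $\bY$ have mean $h$, $\bP$ has mean zero, and $\bX_c$ commutes with every variable when
$c\in\cC$. We take the Gaussian state to be purified.

For each coordinate of type (a), (b) or (c), introduce a pointer with $[s_j,t_j]=i$. It
starts in the centered pure Gaussian state with $\av{s_j^2}=b_j$ and
$\av{t_j^2}=1/(4b_j)$, where
\begin{equation}
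b_j=\omega_j/2\ \ \text{for (a)},\qquad b_j=\eps\ \ \text{for (b)},\qquad
b_j=1\ \ \text{for (c)}.
\end{equation}
First apply $\exp(-i\sum_jt_j\bX_j)$, with the sum over types (a) and (b). This is an
Arthurs--Kelly coupling~\cite{AK}. In the Heisenberg picture it sends $s_j$ to
$s_j+\bX_j+(\Omega t)_j$, and it leaves $\bX_c$ unchanged for $c\in\cK$. The reading has
variance $\Sigma_{jj}+b_j+\omega_j^2/(4b_j)=\Sigma_{jj}+\omega_j$ for type (a), and
$\Sigma_{jj}+\eps$ for type (b).

Treating type (c) like type (b) would cost too much. Instead, for each such $j$ in turn, we
apply $e^{-is_j\bP_j}$ and then $e^{-it_j\bX_j}$. The first gate sends $\bX_j$ to
$\bX_j-s_j$ and $t_j$ to $t_j-\bP_j$. The second then sends $s_j$ to
$s_j+(\bX_j-s_j)=\bX_j$. By Eq.~\eqref{conj} neither gate disturbs the other $\bX_l$ of
type (c). The reading is exact although the pointer is not narrow, as in Ozawa's model of
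position measurement~\cite{Ozawa}. For type (d) we use $\bY_j=\bX_j$, which no gate
disturbs. The ideal readings thus have mean $h$ and total variance
\begin{equation}\label{ideal}
\tr\Sigma+\tr|\Omega|+\kappa\eps=C_H+\kappa\eps .
\end{equation}

Call a pointer variable a \emph{control} at the moment when it enters a gate. Each gate
shifts the system variables by constant multiples of its controls, and controls of type (b)
shift nothing. By induction over the gates, every control is a Gaussian of mean zero and
variance at most $C(1+1/b_j)$. This is where it matters that $\bP$ has mean zero for all
$h$. Likewise the final differences $s_j-\bY_j$ are Gaussians of mean zero and variance at
most $C$. These constants do not depend on $h$ or on $\eps\le1$.

We now make the pointers finite. Given $\ell\ge2$, let $L=C\sqrt\ell$ with $C$ large. Let
$M_j$ be the smallest number above $C\sqrt{\ell(1+1/b_j)}$ such that $m_j=LM_j/2\pi$ is a
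power of two. In every gate, replace a control $s_j$ by its residue modulo $L$ in
$[-L/2,L/2)$, and a control $t_j$ by its residue modulo $M_j$ in $[-M_j/2,M_j/2)$. At the end
measure only $s_j$ modulo $L$. The estimate $\hat h_j$ is the point of this residue class
nearest to $\bY_j$. For type (d) it is $\bY_j$ itself.

All operations on pointer $j$ are now built from $e^{2\pi is_j/L}$ and $e^{2\pi it_j/M_j}$.
These two unitaries commute up to a primitive $m_j$th root of unity, and their $m_j$th powers
commute with both. Diagonalizing those powers splits the pointer into a direct integral of
$m_j$-dimensional spaces, on which the two unitaries act as clock and shift~\cite{Zak}. The
hub therefore needs no continuous system. It draws one of these spaces with its Born
probability, announces the choice, and prepares the corresponding state on $\log_2m_j$ qubits.

The real protocol applies the same gates to the $N$ copies. Each gate has the form
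$\sum_z|z\rangle\langle z|\otimes U_z^{\otimes N}$ for some basis $|z\rangle$ of the control
qubits. It can be done by LOCC with one GHZ state per control qubit, by the usual fan-out
construction (see, e.g., Ref.~\cite{PSC}). The hub adds the control qubit to its share,
measures the share and announces the result. After a bit flip, if needed, every other party
holds a coherent copy of the control. All parties apply $U_z$. The others then measure their
shares in the basis $|\pm\rangle$, and the hub corrects the sign. The number of GHZ states
used is
\begin{equation}\label{count}
n\le\frac12\sum_j\log_2(1+1/b_j)+C\log_2\ell .
\end{equation}

To bound the risk, we first consider the modified gates in the Gaussian system. A modified gate
agrees with the ideal one unless a control lies outside its window. In the ideal circuit this
has probability at most $e^{-4\ell}$. Replacing the gates one at a time shows that the two
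final vectors differ by at most $Ce^{-2\ell}$ in norm. In the ideal circuit we also have
$|s_j-\bY_j|<L/2$, and hence $\hat h_j=s_j$, except with probability $e^{-4\ell}$. So the law
of $\hat h$ is within $Ce^{-2\ell}$, in total variation, of that of the ideal readings.

To control the tails, expand over the values of all the controls. The final vector is a sum of
at most $2^n$ \emph{branches} of norm at most one. In each branch $\bY-h$ is Gaussian, with
bounded variance and with mean $O(\max_jM_j)=O(2^n)$. Since
$|\hat h_j-h_j|\le|\bY_j-h_j|+L/2$, the triangle inequality gives
$\EE|\hat h-h|^4\le C\,64^n$. By the Cauchy--Schwarz inequality and Eq.~\eqref{ideal},
\begin{equation}\label{risk}
\EE_h|\hat h-h|^2\le C_H+\kappa\eps+C\,8^ne^{-\ell}\qquad\text{for every }h .
\end{equation}

The risk at finite $N$ converges to this Gaussian risk. Fix the hub's initial random choice.
For each of the finitely many pointer outcomes, the characteristic function of $\bY$ is a
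finite linear combination of the quantities~\eqref{CLT}. The joint law of the pointer outcomes
and $\bY$ therefore converges. The estimate is continuous except at a discrete set of values of
each $\bY_j$. These have limiting probability zero, because the limiting law of $\bY_j$ is
dominated by a finite sum of nondegenerate Gaussians. Fourth moments are bounded uniformly in
$N$ and in the initial choice, because in each branch the copies are independent and
identically distributed. Hence the mean squared errors converge. The argument is unchanged if
$h$, $\rho$, the observables and the $b_j$ depend on $N$ and converge. In particular the
convergence is uniform for bounded $h$.

Take $\ell$ to be a large multiple of $\log(1/\eps)$. Only the $\kappa$ pointers of type (b)
have $b_j$ depending on $\eps$, so Eq.~\eqref{count} gives
$n\le(\kappa/2)\log_2(1/\eps)+C\log_2\log_2(1/\eps)$. Equation~\eqref{risk} gives
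$\cR\le C_H+(\kappa+1)\eps$ for small $\eps$. Rescaling $\eps$ completes the proof of
Theorem~1.

It remains to pass from a fixed state to the mean fidelity. As Ref.~\cite{source} showed for
fixed tomography, this can change even the power of $N$, because the Bures prior puts much
weight near the boundary. Here the cost~\eqref{count} also diverges at degenerate spectra, so
both regions need attention.

For the model of all states at $\rho$, take the $X_j$ orthonormal for ${\rm Re}\tr\rho BB'$.
There are $D-1$ diagonal ones and, for each $a<b$, the two off-diagonal Pauli matrices of that
pair divided by $\sqrt{\lambda_a+\lambda_b}$. In these coordinates $\Sigma=\openone$, the
$\omega_j$ are the $r_{ab}$, and $\|X_j\|\le\lambda_{\min}^{-1/2}$. The quantum Fisher
information is the identity, so $N(1-f)\to|\hat h-h|^2/4$ uniformly on bounded
sets~\cite{metric}. The Holevo bound for the infidelity is thus
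\begin{equation}
\Gamma(\rho)=\frac14\Big(D^2-1+2\sum_{a<b}r_{ab}\Big).
\end{equation}

For the lower bound, fix a sequence of separable protocols with $E(\tau)\le E$. Use one density
$g$ on the traceless Hermitian matrices for all $\rho$. Let $\phi_N(\rho)$ be the expectation
of $\min\{N(1-f),R^3\}$, and let it be zero outside the state space. Translations are
continuous in $L^1$, so
\begin{equation}\label{smear}
N(1-F)\ge\int\pi(d\rho)\int g_R(h)\,\phi_N(\rho+h/\sqrt N)\,dh-o(1).
\end{equation}
Fix $\rho$ with distinct positive eigenvalues, as almost all states have. Project
$\sqrt N(\hat\rho-\rho)$, in the Fisher metric at $\rho$, onto a ball of radius $O(R)$ that
contains the support of $g_R$. For large $R$ the truncated loss is at least the quadratic loss
of this projection, minus $o(1)$. This follows from the expansion of $f$ when
$\sqrt N(\hat\rho-\rho)$ is bounded, and from $1-f\ge\|\rho-\hat\rho\|_1^2/4$ otherwise. By the
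claim~\eqref{claim}, the inner integral has lower limit at least
$\Gamma(\rho)+c(\rho)4^{-E/(D-1)}$ for all large $R$, with $c(\rho)>0$. Fatou's lemma, applied
first in $N$ and then in $R$, gives
\begin{equation}\label{lowerF}
\liminf_NN(1-F^{\rm sep}_E)\ge\int\Gamma\,d\pi+c\,4^{-E/(D-1)} .
\end{equation}
For arbitrary measurements, the same argument with Eq.~\eqref{pythagoras} gives
$\liminf_NN(1-F^{\rm col})\ge\int\Gamma\,d\pi$.

For the upper bound we use a preliminary step, as in Refs.~\cite{GM,source}. Spend a small fixed
fraction $\nu$ of the copies on fixed tomography with linear inversion, and call the result
$\tilde\rho$. Then $\sqrt N(\tilde\rho-\rho)$ is bounded in probability. Moreover
$\|\tilde\rho-\rho\|\le N^{-1/3}$ except with probability $o(1/N)$, uniformly in $\rho$, and we
may ignore this exception.

If $\lambda_{\min}(\tilde\rho)<N^{-1/10}$, we use no entanglement. Chen, Huang, Li, Liu and
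Sellke~\cite{CHLLS} give an adaptive single-copy protocol that reaches infidelity $\gamma$ for
every state, with probability at least $2/3$, from $(D^3/\gamma)\,{\rm polylog}(D/\gamma)$
copies. Run it $O(\log N)$ times and keep an output that is close, in Bures distance, to a
majority of the outputs. The expected infidelity is at most ${\rm polylog}(N)/N$. By
Eq.~\eqref{bures} the states concerned have prior mass $O(N^{-1/20})$, so they contribute
$o(1/N)$ to $1-F$.

Otherwise we run our protocol on the remaining copies, with base state $\tilde\rho$, $X'_j=X_j$
and $\ell=4E$. There are no coordinates of type (c) or (d). The variances of the final $s_j$ and
$\bY_j$ in the ideal circuit are at most $2$ and $p+2$. Hence the constants in
Eqs.~\eqref{count} and~\eqref{risk} depend only on $D$. For a suitable such constant,
Eq.~\eqref{count} shows that $E$ GHZ states suffice for
\begin{equation}\label{epsrho}
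\eps(\tilde\rho)=E^C\,4^{-E/(D-1)}\prod_{a<b}r_{ab}(\tilde\rho)^{-2/(D-1)},
\end{equation}
provided that this is at most one. If it is larger, we skip the pointers and take $\hat h=\bY$,
which has total variance $p^2$. In either case the Gaussian risk exceeds $C_H$ by at most
$C\eps(\tilde\rho)$.

For fixed $\rho$ with distinct positive eigenvalues, the convergence proved above applies along
subsequences on which $h$ converges. To integrate over $\rho$ we need a bound that holds up to
the cutoff $N^{-1/10}$. In each branch the copies are in a state $U\rho U^\dagger$, with
$U=\exp[-it\cdot X/\sqrt{(1-\nu)N}]$ and $|t|=O(2^E)$. Since $\|X_j\|\le N^{1/20}$, the variance
of $\bY_j$ in this state is at most $p+o(1)$, and its mean is $h_j+O(|t|)+o(1)$. So
$\EE|\hat h-h|^2$ is bounded by a constant that depends only on $D$ and $E$.

Hoeffding's inequality, applied in each branch, shows that the matrix $\hat\rho$ with coordinates
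$\hat h$ is within $N^{-1/4}$ of $\rho$, except with probability $o(1/N)$. (If $\hat\rho$ is not a
state, we output any state.) Every point of the segment from $\rho$ to $\hat\rho$ is then at least
$(1-o(1))\tilde\rho$. The Fisher information of a direction $\delta$ at a state $\rho'$ is
$\sup_B(2\tr\delta B-\tr\rho'B^2)$. On the segment it is therefore at most $1+o(1)$ times its
value at $\tilde\rho$. Since $\arccos\sqrt f$ is at most half the Fisher length of the segment, we
get $(1-\nu)N(1-f)\le(1+o(1))|\hat h-h|^2/4$. The reverse Fatou lemma now gives
\begin{equation}\label{upperF}
\limsup_NN(1-F^{\rm GHZ}_E)\le\frac1{1-\nu}\int\big[\Gamma(\rho)+C\eps(\rho)\big]\,\pi(d\rho).
\end{equation}
The singularities of Eq.~\eqref{epsrho} are cancelled by the factors $r_{ab}^2$ in
Eq.~\eqref{bures}, because $2/(D-1)\le2$. So $\int\eps\,d\pi\le E^C4^{-E/(D-1)}$, and we may let
$\nu\to0$. Letting $E\to\infty$ as well shows that $N(1-F^{\rm col})\to\int\Gamma\,d\pi$, in
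agreement with Ref.~\cite{coll} for $D=2$. Subtracting this limit from Eqs.~\eqref{lowerF}
and~\eqref{upperF} proves Theorem~2.

In conclusion, for regular models at states with distinct nonzero eigenvalues, the integer
$\kappa$ gives the leading entanglement cost of the Holevo bound. If $\kappa>0$, no fixed amount of
entanglement closes the gap, and it takes asymptotically $\kappa$ further GHZ states to divide it by
four. If $\kappa=0$, the gap closes at least doubly exponentially fast. For the qubit of
Ref.~\cite{source} with the Bures prior, the exponential rate is one factor of four per GHZ state,
and no other resource has a better rate per unit of relative entropy. These statements take
$N\to\infty$ first and assume noiseless resources. They count an $N$-party GHZ state as one unit,
which is its entanglement across any cut and not the effort of distributing it. We have not
determined the $\log\log(1/\eps)$ term, and in particular whether a finite cost can close a gap with
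$\kappa=0$. The exact coefficient for models that are not regular, and the cost at degenerate or
rank-deficient states, also remain open.

\end{document}
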